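\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Non-removable singularities of bounded curvature]{Non-removable isolated singularities of bounded curvature, and their detection by the graph Laplacian}
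\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smith and Yang proved in 1992 that an isolated singularity with controlled curvature and a simply connected punctured neighborhood is removable, provided that no small geodesic loop is based at it. We show that this is false without the last hypothesis, in every dimension $d\ge3$. Every closed $d$-manifold carries a metric with exactly one singular point, which is not removable, and with sectional curvatures in any prescribed open interval. For $d\ge4$ there are Einstein examples. In particular, the punctured sphere has a Ricci-flat metric of bounded curvature whose metric completion is the sphere. We also show that the intrinsic graph Laplacian detects all such singularities. Under the curvature hypothesis alone, either it blows up at the singularity or the singularity is an orbifold point.
\end{abstract}

\maketitle

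\section{Introduction}

\subsection{The graph Laplacian at a singular point}

Let $(M,g)$ be a connected smooth Riemannian manifold of dimension $d\ge3$, with distance $d_g$ and metric completion $\widetilde M$. A point $x\in\widetilde M\setminus M$ is an \emph{isolated singularity} if some closed ball $\overline B(x,R_0)$ contains no other point of $\widetilde M\setminus M$. We write
\[
\rho=d_g(x,\cdot),\qquad B^*(r)=B(x,r)\setminus\{x\},\qquad V(r)=\vol_gB^*(r),
\]
and $\omega_d$ denotes the volume of the Euclidean unit ball.

Let $p$ be a probability density with respect to $\vol_g$ that has a positive limit $p(x)$ at $x$. The existence of $p$ implies that $V(r)<\infty$ for small $r$. The continuous intrinsic graph Laplacian with bandwidth $t$ is
\[
L_tf(x)=\frac1{t^{d/2+1}}\int_Me^{-\rho(y)^2/t}\bigl(f(x)-f(y)\bigr)p(y)\,d\vol_g(y).
\]
At a smooth point it converges, as $t\downarrow0$, to a weighted Laplace--Beltrami operator; see \citet{BN}.

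\citet{Pal} studied $L_t$ at isolated singularities and found two regimes. In the first, the curvature is controlled, the singularity is removed by a theorem of \citet{SY}, and the usual limit holds. In the second, the metric does not extend, the curvature grows like $\rho^{-2}$, and $L_t$ can blow up. This raises the question of whether the curvature is really what separates the two regimes.

\subsection{Singularities in question: controlled blow-up of curvature}

\begin{definition}[\textbf{controlled blow-up of curvature}]
Let $\kappa(s)$ be the supremum of the absolute values of the sectional curvatures on $\{s\le\rho\le R_0\}$. The curvature has \emph{controlled blow-up} at $x$ if $\int_0^{R_0}s\kappa(s)\,ds<\infty$.
\end{definition}

We recall Theorem 3.1 of \citet{SY} in the form used by \citet{Pal}. Suppose that, for some small $r$,
\begin{itemize}
\item[(H1)] $B^*(r)$ is simply connected;
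\item[(H2)] the curvature has controlled blow-up;
\item[(H3)] no geodesic in $B^*(r)$ has both ends at $x$;
\item[(H4)] the Ricci curvature is H\"older continuous.
\end{itemize}
Then the smooth structure and the metric extend across $x$.

Hypothesis (H1) excludes the cones $\R^d/\Gamma$, and (H4) concerns the regularity of the extension. The role of (H3) has been unclear. \citet{Yang} asked whether it can be dropped when the curvature is bounded and there are arbitrarily small simply connected punctured balls.

Other removability theorems also assume something about the shape of the space near the singularity. For Einstein metrics, \citet{BKN} use volume and Sobolev bounds. \citet{AS}, who treat non-isolated singularities as well, start from a metric uniformly equivalent to a smooth one, or from a non-collapsed RCD space. In the same way, the convergence theorem of \citet{Dias} for mean value Laplacians on completions assumes doubling and an injectivity radius bound.

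On the side of counterexamples, there are flat surfaces whose completion adds a single non-conical point \citep{Cha,BV}, but they have infinite topological type. Non-flat cones, including suspensions of non-round Einstein spheres, have curvature of order $\rho^{-2}$. The point singularities of \citet{CFZ} concern a lower bound on scalar curvature only.

\subsection{Main results}

\noindent\textbf{Singularities across which the metric does not extend.} Our main theorem answers Yang's question in the negative, even for Einstein metrics of almost constant curvature.

\begin{theorem}[\textbf{Non-removable singularities with pinched curvature}]\label{thm:main}
Let $N$ be a closed connected manifold of dimension $d\ge3$. Let $D\subset N$ be a smooth closed ball, $x\in\inte D$, and $W=N\setminus\inte D$. Let $\tilde g$ be a metric on a neighborhood of $W$ with sectional curvatures in a bounded open interval $I$. For every $\eps>0$ there is a smooth metric $g$ on $M=N\setminus\{x\}$, equal to $\tilde g$ on $W$, with the following properties.
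\begin{enumerate}
\item[(i)] All sectional curvatures of $g$ lie in $I$.
\item[(ii)] The identity of $M$ extends to a homeomorphism $\widetilde M\to N$. The diameter and the volume of $D$ are less than $\eps$.
\item[(iii)] There are radii $r_k\to0$ for which $B(x,r_k)$ is homeomorphic to $\R^d$.
\item[(iv)] $V(r_k)/r_k^d\to\infty$. In particular, no neighborhood of $x$ is bi-Lipschitz to an open subset of a Riemannian manifold or orbifold.
\end{enumerate}
Suppose in addition that $d\ge4$, that $W$ is simply connected, and that $\Ric_{\tilde g}=\lambda\tilde g$. Then $g$ can be chosen with $\Ric_g=\lambda g$ on all of $M$. In this case the equality on $W$ is replaced by $\|g-\tilde g\|_{C^m(W)}<\eps$, for any given $m$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $c\in\R$ and $\eps>0$.
\begin{enumerate}
\item[(a)] Every closed connected manifold $N$ of dimension $d\ge3$ is the completion of a metric on $N\setminus\{x\}$ with sectional curvatures in $(c-\eps,c+\eps)$.
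\item[(b)] For $d\ge4$, the sphere $\Sph^d$ is the completion of a metric on $\Sph^d\setminus\{x\}$ with $\Ric=(d-1)c\,g$ and sectional curvatures in $(c-\eps,c+\eps)$.
\end{enumerate}
In both cases the volume is finite, and \emph{(iii)} and \emph{(iv)} hold.
\end{corollary}

\begin{remark}[\textbf{On the hypotheses}]
The Einstein examples satisfy (H1), (H2) and (H4), and have $\int|\Rm|^q<\infty$ for every $q>0$. So (H3) cannot be omitted from the theorem of Smith and Yang. For $d=3$ we obtain (H1) and bounded curvature, but claim no uniform H\"older bound on the Ricci tensor.
\end{remark}

\noindent\textbf{Singularities across which the metric extends.} The graph Laplacian, applied to one test function, supplies the information that curvature and topology do not.

\begin{theorem}[\textbf{The graph Laplacian decides removability}]\label{thm:rigid}
Suppose that the curvature has controlled blow-up at $x$. Then $\Theta=\lim_{r\downarrow0}V(r)/(\omega_dr^d)$ exists in $(0,\infty]$, and
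\begin{equation}\label{eq:limit}
\lim_{t\downarrow0}L_t\rho^2(x)=-\tfrac d2\,\pi^{d/2}\,p(x)\,\Theta .
\end{equation}
Suppose that this limit is finite. Then $\Theta=1/|\Gamma|$ for a finite group $\Gamma\subset O(d)$ acting freely on $\Sph^{d-1}$, and \emph{(H3)} holds for small $r$. Moreover, there is a pointed homeomorphism from a neighborhood of $x$ onto a neighborhood of the vertex of $\R^d/\Gamma$ whose bi-Lipschitz constant on $B(x,r)$ tends to $1$ as $r\downarrow0$.
\end{theorem}

Thus, if the limit \eqref{eq:limit} has its Euclidean value, then (H1) and (H3) both hold. Under (H4), the asymptotic formula of \citet{Pal} then applies. For bounded curvature we also get a rate in the other case.

\begin{theorem}[\textbf{Rate of blow-up}]\label{thm:gap}
Suppose that the curvature is bounded near $x$ and $\Theta=\infty$. Then there is $c>0$ such that $|L_t\rho^2(x)|\ge c\,t^{1-d/2}$ for all small $t$.
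\end{theorem}

This applies to every example of Theorem \ref{thm:main}. In those examples $\rho^2$ can be replaced by a smooth function on $N$; see Remark \ref{rem:smooth}.

\begin{remark}[\textbf{Idea of the construction}]
The completion of $\inte W$ adds a whole sphere, and we want to shrink this sphere to a point. We attach many short handles to $\partial W$, which makes its diameter small. We then cancel their topology by filling in a thin two-dimensional sheet. The sheet may have a very large area, which is why Gromov's $h$-principle can keep its curvature in $I$. The new manifold again has a sphere as boundary, and everything added lies close to that sphere. The process is then repeated. For Einstein metrics we also need to solve the Einstein equation near the sheet, and this is possible when its codimension is at least two.
\end{remark}

\subsection{Organization of this paper}

Section \ref{sec:ext} proves Theorems \ref{thm:rigid} and \ref{thm:gap}. Section \ref{sec:non} proves Theorem \ref{thm:main} and Corollary \ref{cor:main}. From Section \ref{sec:ext} it uses only Lemma \ref{lem:ray} and the fact (S) stated before it. Section \ref{sec:ein} proves the approximation result needed in the Einstein case.

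\section{Extending the metric across singularities of finite density}\label{sec:ext}

\subsection{Definitions and lemmas}

In this section the curvature has controlled blow-up. Put
\[
\eta(r)=\frac1r\int_0^r\tau^2\kappa(\tau)\,d\tau,\qquad \mu(r)=\int_0^r\tau\kappa(\tau/2)\,d\tau .
\]
Then $\eta\le\mu$, $r^2\kappa(r/2)\le2\mu(r)$, and $\mu(r)\to0$ as $r\downarrow0$. By Fubini's theorem, $\eta(r)/r$ is integrable at $0$.

A \emph{ray} is a unit speed geodesic $\gamma:(0,r]\to M$ with $\rho(\gamma(\tau))=\tau$. We shall use the following elementary fact.
\begin{itemize}
\item[(S)] If uniformly semiconcave functions converge locally uniformly to a smooth function, then their supergradients converge locally uniformly to its gradient.
\end{itemize}

\begin{lemma}\label{lem:ray}
Every point of $B^*(R_0/2)$ is the endpoint of a ray, and $B^*(r)$ is connected for $r\le R_0/2$. On $B^*(R_0/2)$ the function $\rho$ is locally semiconcave, and the velocities of rays are supergradients of $\rho$. In the sense of distributions,
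\[
\Hess(\rho^2/2)\le(1+\eta(\rho))\,g,\qquad \nu:=(d-1)\frac{1+\eta(\rho)}\rho-\Delta\rho\ge0 .
\]
\end{lemma}

\begin{proof}
Let $r=\rho(y)$. A closed ball about $y$ of radius less than $r$ is complete and lies in $M$. It is therefore compact, by the proof of the Hopf--Rinow theorem. The Arzel\`a--Ascoli theorem, applied to almost shortest paths from $y$ to points tending to $x$, gives a ray $\gamma$ ending at $y$. Two points of $B^*(s)$ are joined in $M$ by a path of length less than $2s$. Together with the rays, this gives connectedness.

Fix $0<s<r$, and extend $v\in T_yM$ to a parallel field along $\gamma$. Then $\rho(\exp_yv)$ is at most $s$ plus the length of the curve
\[
\tau\mapsto\exp_{\gamma(\tau)}\Bigl(\frac{\tau-s}{r-s}\,v\Bigr),\qquad s\le\tau\le r,
\]
with equality at $v=0$. By the variation formulas, this upper barrier has gradient $\gamma'(r)$ and Hessian at most $\bigl(\frac1{r-s}+\frac{\eta(r)}r\bigr)|v^\perp|^2$. Letting $s\downarrow0$ gives both inequalities in the barrier sense, and hence in distributions.
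\end{proof}

Fix $R<R_0/2$ so small that $V(R)<\infty$, that $\rho$ takes the value $R$, and that $\mu(R)$ is below a small dimensional constant.

\begin{lemma}\label{lem:density}
The density $\Theta\in(0,\infty]$ exists and \eqref{eq:limit} holds. If $\Theta<\infty$, then for every $L>1$,
\begin{equation}\label{eq:defect}
s^{1-d}\,\nu\{s/L<\rho<Ls\}\longrightarrow0\qquad(s\downarrow0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(r)=r^{1-d}\exp\bigl(-(d-1)\int_0^r\eta(\tau)\tau^{-1}d\tau\bigr)$. Then $\dv(\psi(\rho)\nabla\rho)=-\psi(\rho)\nu$.

Let $0\le\varphi\in C_c^\infty(0,R)$. The continuous metric $g/\min(\rho,R-\rho)^2$ is complete on $B^*(R)$. So there are compactly supported Lipschitz functions $\chi_j\uparrow1$ whose $g$-gradients tend to zero uniformly on the support of $\varphi(\rho)$. Testing with $\varphi(\rho)\chi_j$ and using $V(R)<\infty$, we obtain
\[
\int\varphi'(\rho)\psi(\rho)\,d\vol_g=\int\varphi(\rho)\psi(\rho)\,d\nu .
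\]
Thus the measure $\rho_*(\psi(\rho)\vol_g)$ has a nonincreasing density $a$, and $-a'=\rho_*(\psi(\rho)\nu)$.

Define $\Theta$ by $a(0+)=d\omega_d\Theta$. Since $r^{d-1}\psi(r)\to1$, we have $V(r)/(\omega_dr^d)\to\Theta$. The region $\{\rho\ge R\}$ contributes an exponentially small amount to $L_t\rho^2(x)$. The substitution $\rho=\sqrt t\,\tau$ now gives \eqref{eq:limit}, because $d\omega_d\int_0^\infty\tau^{d+1}e^{-\tau^2}d\tau=\frac d2\pi^{d/2}$. If $\Theta<\infty$, then $\psi(\rho)\nu$ has finite mass near $x$, which gives \eqref{eq:defect}.
\end{proof}

\begin{lemma}[\textbf{neighboring geodesics}]\label{lem:near}
Let $\gamma$ be a ray and $\alpha$ a geodesic of speed at most $2$. Suppose that $\alpha(\tau)=\exp_{\gamma(\tau)}v(\tau)$ on $[s,r]\subset(0,R]$, where $v$ is smooth and $|v(\tau)|\le\tau/10$. Let $P$ be parallel transport along $\theta\mapsto\exp_{\gamma(\tau)}(\theta v(\tau))$, $0\le\theta\le1$. Put
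\[
u=v/\tau,\qquad e=P^{-1}\alpha'-\gamma',\qquad U=\max_{[s,r]}|u| .
\]
Then, in a parallel frame along $\gamma$ and with $C=C(d)$,
\begin{equation}\label{eq:near}
|e(\tau)-e(s)|\le C\mu(r)U,\qquad |u(\tau)-e(\tau)|\le\frac s\tau|u(s)-e(s)|+C\mu(r)U .
\end{equation}
\end{lemma}

\begin{proof}
The Jacobi field $J(\theta)=\partial_\tau\exp_{\gamma(\tau)}(\theta v(\tau))$ has $J(0)=\gamma'$, $J(1)=\alpha'$ and $\nabla_\theta J(0)=v'$. It satisfies $|\nabla_\theta^2J|\le C\kappa(\tau/2)|v|^2|J|$, and this coefficient is small. Hence $|J|\le C$ and $|v'-e|\le C\kappa(\tau/2)|v|^2$.

Let $Z$ be the parallel extension of $\alpha'$ in the variable $\theta$. Then $\nabla_\tau Z=0$ at $\theta=1$, and $|\nabla_\theta\nabla_\tau Z|\le C\kappa(\tau/2)|v|$. Consequently
\[
|e'|\le C\tau\kappa(\tau/2)|u|,\qquad |(v-\tau e)'|\le C\tau^2\kappa(\tau/2)|u| .
\]
Integration from $s$ to $\tau$ gives \eqref{eq:near}.
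\end{proof}

\begin{lemma}[\textbf{no collapse along a ray}]\label{lem:noncollapse}
For each ray $\gamma:(0,R]\to M$ there is $c_\gamma>0$ such that $\vol B(\gamma(s),s/10)\ge c_\gamma s^d$ for all $s\le R$.
\end{lemma}

\begin{proof}
Choose $0<c<1/40$ such that $4cR$ is less than the injectivity radius at $\gamma(R)$. By Rauch's theorem, it suffices to bound the multiplicity of $\exp_{\gamma(s)}$ on the ball of radius $cs$, independently of $s$.

Let $v_1\ne v_2$ in this ball have the same image $z$, and let $P_1,P_2$ be the corresponding parallel transports. We claim that $|P_1\gamma'(s)-P_2\gamma'(s)|>c$. This bounds the multiplicity by a packing number of $\Sph^{d-1}$.

Suppose not, and let $\alpha$ be the geodesic with $\alpha(s)=z$ and $\alpha'(s)=P_1\gamma'(s)$. Continue $v_1,v_2$ to solutions of $\exp_{\gamma(\tau)}v_i(\tau)=\alpha(\tau)$. This is possible while $|v_i|\le\tau/10$, since the exponential map is nonsingular there. For the same reason the two solutions stay distinct. For both, \eqref{eq:near} gives $U\le3c+U/4$, so $U\le4c$. They therefore reach $\tau=R$ with $|v_i(R)|\le4cR$, which contradicts the choice of $c$.
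\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

By Lemma \ref{lem:density} we may assume $\Theta<\infty$. Step 1 follows the principle that a volume cone is a metric cone; compare \citet{CC}.

\smallskip\noindent\textbf{Step 1: blow-ups along a ray.} Fix a ray $\gamma:(0,R]\to M$ and a sequence $s_j\to0$. Consider the points joined to $\gamma(s_j)$ by a path with $\int\rho^{-1}d\ell<L$. At such points $e^{-L}<\rho/s_j<e^L$, and the curvature of $g/s_j^2$ tends to zero.

Lemma \ref{lem:noncollapse}, and volume comparison along a chain of balls, give $\vol B(y,\rho(y)/10)\ge c(L)s_j^d$ at these points. By the local estimate of \citet{CGT}, their injectivity radii are at least $c'(L)s_j$.

We apply local Cheeger--Gromov compactness \citep{And90} and let $L\to\infty$. A subsequence of $(M,g/s_j^2,\gamma(s_j))$ converges in $C^1$, on compact sets, to a connected flat manifold $(Y,g_\infty)$. The functions $\rho/s_j$ converge to a positive function $\rho_\infty$, and $g_\infty/\rho_\infty^2$ is complete.

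Lemma \ref{lem:ray} gives $\Hess(\rho_\infty^2/2)\le g_\infty$, and \eqref{eq:defect} gives $\Delta(\rho_\infty^2/2)=d$. Hence $\Hess(\rho_\infty^2/2)=g_\infty$. By (S), the directions of rays converge to $\nabla\rho_\infty$, so $|\nabla\rho_\infty|=1$. The field $\rho_\infty\nabla\rho_\infty$ is complete and generates homotheties. Thus $Y$ is the cone, without its vertex, over the complete connected manifold $\Sigma=\{\rho_\infty=1\}$. Since $Y$ is flat and $d\ge3$, we have $\Sigma=\Sph^{d-1}/\Gamma$. In particular $\Sigma$ is compact.

\smallskip\noindent\textbf{Step 2: the blow-ups see the whole punctured ball.} Let $\Sigma_\tau$ be the component of $\{\rho=\tau\}$ that contains $\gamma(\tau)$. For large $j$, the convergence embeds $[\frac14,4]\times\Sigma$ in $M$. By (S), $\rho$ is strictly increasing along its radial lines. Hence, for $\tau\in[s_j/2,2s_j]$, the set $\Sigma_\tau$ is a continuous graph over $\Sigma$. The union of these graphs is a compact neighborhood of $\Sigma_{s_j}$.

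The sequence $s_j$ was arbitrary, so this holds at every scale below some $s_0$. It follows that $\bigcup_{s<s_0}\Sigma_s$ is open and closed in the connected set $B^*(s_0)$. Therefore $\Sigma_s=\{\rho=s\}$ for $s<s_0$. We record three consequences.

First, along the subsequence of Step 1, $(\widetilde M,d_g/s_j,x)$ converges to $\R^d/\Gamma$ in the pointed Gromov--Hausdorff sense.

Second, (H3) holds for small $r$. Otherwise we could blow up at the maximum points of $\rho$ on a sequence of loops. We would obtain a geodesic of $Y$ on which the strictly convex function $\rho_\infty^2$ has an interior maximum.

Third, apply Lemma \ref{lem:near} to any ray $\gamma_1$ and to $\alpha(\tau)=\gamma_2(b\tau)$, where $\gamma_2$ is a ray and $\frac12\le b\le2$. Then, uniformly in these choices,
\begin{equation}\label{eq:radial}
|u(s)-e(s)|\longrightarrow0\qquad(s\downarrow0).
\end{equation}
Indeed, $s\gamma_1'(s)$ and $s\alpha'(s)$ are supergradients of $\rho^2/2$. In every blow-up, the gradients of $\rho_\infty^2/2$ at the two ends of a segment differ by the vector of that segment.

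\smallskip\noindent\textbf{Step 3: dilations.} Let $r=\rho(y)$ be small and let $d_g(y,z)<r/20$. Choose rays $\gamma_y,\gamma_z$ ending at $y,z$, and put $\alpha(\tau)=\gamma_z(\tau\rho(z)/r)$. Let $v(r)$ be a shortest vector with $\exp_yv(r)=z$. Continue it, for decreasing $\tau$, as a solution of $\exp_{\gamma_y(\tau)}v(\tau)=\alpha(\tau)$.

If $|u|$ first reached $1/10$ at some $s$, then \eqref{eq:near} and \eqref{eq:radial} would give $|u(r)|\ge1/10-o(1)$ as $r\downarrow0$. This is impossible, since $|u(r)|<1/20$. So $v$ exists on $(0,r]$. Letting $s\downarrow0$ in the second inequality of \eqref{eq:near}, and using the first, we get $|u(\tau)-u(r)|\le C\mu(r)\sup|u|$. Hence
\begin{equation}\label{eq:dil}
|u(\tau)-u(r)|\le C\mu(r)|u(r)|,\qquad0<\tau\le r .
\end{equation}

Taking $z=y$ shows that $\gamma_y$ is unique. For $0<a\le1$ we may therefore define $D_ay=\gamma_y(a\rho(y))$. By \eqref{eq:dil}, for $y\in B^*(r)$ and $z$ close enough to $y$,
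\[
d_g(D_ay,D_az)=a\bigl(1+O(\mu(r))\bigr)d_g(y,z).
\]
The map $D_a:B^*(r)\to B^*(ar)$ is continuous. It is injective because geodesics do not branch, and proper by Step 2. By invariance of domain and connectedness it is a homeomorphism. It multiplies lengths of curves by $a(1+O(\mu(r)))$.

Put $D_ax=x$ and $d_a=a^{-1}D_a^*d_g$ on $\overline B(x,r/3)$. Almost shortest paths between points of $\overline B(x,s)$ stay in $B(x,3s)$. Thus $d_{a'}/d_a=1+O(\mu(ar))$ for $a'<a$. As $a\downarrow0$, the metrics $d_a$ converge uniformly to a metric $d_0$, and $d_0/d_g=1+O(\mu(3s))$ on $B(x,s)$.

By the first consequence in Step 2, $(\overline B(x,r/3),d_0,x)$ is isometric to a ball about the vertex of $\R^d/\Gamma$. This is the required homeomorphism, and it gives $\Theta=1/|\Gamma|$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

Put $A(\eps)=\vol\{\eps<\rho<2\eps\}$. For small $t$ we have $|L_t\rho^2(x)|\ge c\,t^{-d/2}A(\sqrt t)$. So it suffices to prove that
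\[
\liminf_{\eps\downarrow0}A(\eps)/\eps^2=0\quad\Longrightarrow\quad\Theta<\infty .
\]
After scaling, $R_0\ge3$ and $\kappa\le1$. Fix $r<1/10$. We show that for almost every $(y,z)\in B^*(r)^2$ there is $v\in T_yM$ with $|v|<4r$ and $\exp_yv=z$. Rauch's theorem then gives $V(r)\le Cr^d$, as required.

Fix $y_0,z_0\in B^*(r)$. There is a compactly supported isotopy $\phi_s$ of $M$, $0\le s\le1$, of speed at most $3r$, with $\phi_0=\mathrm{id}$ and $\phi_1(y_0)=z_0$. Let $O\Subset B^*(r)$ be a convex ball about $y_0$ of diameter less than $r$.

For $y,z\in O$, lift the path $s\mapsto\phi_s(z)$ through $\exp_y$, starting at the shortest preimage of $z$. Call the lift $v_s$. By the Gauss lemma, $|v_s|<4r$. By Jacobi field comparison, both $v_s$ and the curves $\tau\mapsto\exp_y(\tau v_s)$ depend on $s$ in a uniformly Lipschitz way. So does
\[
m(s)=\min_{0\le\tau\le1}\rho(\exp_y(\tau v_s)).
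\]
Let $\mathcal B\subset O^2$ be the set of pairs whose lift does not reach $s=1$. For such a pair, $m(s)\to0$ at the end of the interval of existence, since otherwise the lift would continue. Also $m(0)$ is bounded below on $O^2$. Hence, for small $\eps$, the set of $s$ with $\eps<m(s)<3\eps/2$ has measure at least $c\eps$.

Let $G_\eps\subset TM$ consist of the vectors of length less than $1$ whose geodesic exists on $[0,1]$ and has $\eps<\min\rho<3\eps/2$. Each such geodesic spends time at least $\eps/2$ in $\{\eps<\rho<2\eps\}$. The geodesic flow preserves Liouville measure, so $|G_\eps|\le2\omega_dA(\eps)/\eps$.

For each $s$, the map $(y,z)\mapsto(y,v_s)$ is injective where it is defined, and its Jacobian is bounded below uniformly in $s$. Integration in $s$ gives
\[
c\eps|\mathcal B|\le C|G_\eps|\le CA(\eps)/\eps .
\]
Thus $|\mathcal B|=0$. The claim therefore holds almost everywhere in the neighborhood $O\times\phi_1(O)$ of $(y_0,z_0)$. \qed

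\section{Non-extension of metrics with pinched curvature}\label{sec:non}

\subsection{Definitions and theorems}

A \emph{curvature condition} is a nonempty open convex $O(d)$-invariant set $\cC$ of algebraic curvature tensors. An example is the condition that all sectional curvatures lie in $I$.

\begin{theorem}[\textbf{Gromov's $h$-principle}]\label{thm:gromov}
Let $X$ be a connected noncompact manifold without boundary. Let $B\subset X$ be empty, or a compact smooth domain with connected complement. Given a metric near $B$ with curvature in $\cC$, there is a metric on $X$ with curvature in $\cC$ that agrees with it near $B$.
\end{theorem}

This is a case of the relative $h$-principle for open diffeomorphism-invariant relations on open manifolds; see \citet{Gro} and \citet[Section 7.2]{EM}. The required formal solution always exists. Indeed, over each $1$-jet of a metric the curvature is a surjective affine function of the second derivatives. So the admissible $2$-jets form a bundle with contractible fibers.

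From now on, $W$ is a compact connected $d$-manifold whose boundary is diffeomorphic to $\Sph^{d-1}$. A metric on $W$ is always understood to be defined slightly beyond the boundary. After identifying a collar of $\partial W$ with a Euclidean shell, we put
\[
\Omega_\infty=W\cup\{y\in\R^d:|y|\ge1\},\qquad\Omega_r=W\cup\{1\le|y|\le r\}.
\]
We write $y=(y',w)\in\R^2\times\R^{d-2}$ and define the plane annulus
\[
S=\{w=0,\ 1\le|y|\le2\}.
\]
The following proposition is proved in Section \ref{sec:ein}.

\begin{proposition}[\textbf{Einstein approximation}]\label{prop:ein}
Let $d\ge4$ and let $W$ be simply connected. Let $g_1$ be a metric on $\Omega_\infty$ with $\Ric_{g_1}=\lambda g_1$ near $W$.
\begin{enumerate}
\item[(a)] There is a metric $g_2$ on $\Omega_3$, equal to $g_1$ near $W$ and at the points of $S$, such that on $S$
\[
|\Rm_{g_2}-\Rm_{g_1}|\le C(d)\,|\Ric_{g_1}-\lambda g_1| .
\]
\item[(b)] Moreover, $g_2$ can be chosen with the following property. For every $m$, it is a limit in $C^m(\Omega_2)$ of metrics $g$, each of which is smooth and satisfies $\Ric_g=\lambda g$ on some neighborhood of $W\cup S$ in $\Omega_\infty$.
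\end{enumerate}
\end{proposition}

\subsection{Making the boundary small}

\begin{lemma}[\textbf{shortcuts}]\label{lem:short}
Let $d\ge3$, let $g_0$ be a metric on $W$ with curvature in $\cC$, and let $\eps>0$. For a suitable choice of collar coordinates there is a metric $g_1$ on $\Omega_\infty$, equal to $g_0$ near $W$ and with curvature in $\cC$, such that any two points of $\partial W$ are joined by a path in $\partial W\cup S$ of length less than $\eps$.
\end{lemma}

\begin{proof}
Choose distinct points $a_1,\dots,a_n,b_1,\dots,b_n\in\partial W$. We require that, in the length metric of $\partial W$, the $a_i$ are within $\eps/6$ of each other and the $b_i$ are $\eps/6$-dense.

Since $d-1\ge2$, the diffeomorphisms of $\Sph^{d-1}$ act transitively on ordered tuples of distinct points. We may therefore identify $\partial W$ with $\Sph^{d-1}$ so that our points lie on the circle $\{w=0\}$, in the cyclic order $a_n,\dots,a_1,b_1,\dots,b_n$. We extend the identification so that, near $\partial W$, radial lines are unit speed normal geodesics of $g_0$.

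Let $\ell<\eps/6$ be small. The pairs $(a_i,b_i)$ are nested. So there are disjoint embedded arcs $c_i:[0,\ell]\to S$, with interiors in $\{1<|y|<2\}$, such that
\[
c_i(\tau)=(1+\tau)a_i\quad(\tau\le\ell/3),\qquad c_i(\tau)=(1+\ell-\tau)b_i\quad(\tau\ge2\ell/3).
\]

Fix $i$. Let $F_0(\tau,z)$ and $F_1(\tau,z)$, $z\in\R^{d-1}$, be Fermi coordinates for $g_0$ along the geodesics $(1+\tau)a_i$ and $(1+\ell-\tau)b_i$. Here $\tau$ ranges over a neighborhood of $[0,\ell]$. Reverse one coordinate of $z$ in $F_1$ if necessary. Then $c_i$ has tubular coordinates $F$ with $F=F_0$ for $\tau\le\ell/4$ and $F=F_1$ for $\tau\ge3\ell/4$. In these coordinates we give the tube the metric
\[
\chi(\tau)F_0^*g_0+(1-\chi(\tau))F_1^*g_0,
\]
where $0\le\chi\le1$, $\chi=1$ for $\tau\le\ell/4$, and $\chi=0$ for $\tau\ge3\ell/4$.

Both $F_0^*g_0$ and $F_1^*g_0$ equal $d\tau^2+|dz|^2+O(|z|^2)$. Hence the axis has length $\ell$. On the axis, the curvature tensor is a convex combination of the two curvature tensors, so it lies in $\cC$.

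Taking the tubes and the neighborhood of $W$ thin enough, we obtain a metric with curvature in $\cC$ near $W\cup\bigcup_ic_i$. Let $B$ be a small closed regular neighborhood of this set. Arcs have codimension at least two, so $\Omega_\infty\setminus B$ is connected. Theorem \ref{thm:gromov} now gives $g_1$. Any two points of $\partial W$ are joined through $b_i,a_i,a_j,b_j$, for suitable $i$ and $j$, by a path of length at most $5\eps/6$.
\end{proof}

\begin{proposition}[\textbf{the inductive step}]\label{prop:step}
Let $d\ge3$, let $g_0$ be a metric on $W$ with sectional curvatures in $I$, and let $\eps>0$. There is a manifold $W'$, obtained by attaching a closed collar to $W$, and a metric $g'$ on $W'$ with sectional curvatures in $I$, such that $g'=g_0$ on $W$ and, in $(W',g')$,
\begin{enumerate}
\item[(a)] $\partial W$ has diameter less than $\eps$;
\item[(b)] every point of $W'\setminus\inte W$ is at distance less than $\eps$ from $\partial W'$;
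\item[(c)] $\vol(W'\setminus W)<\eps$.
\end{enumerate}
If $d\ge4$, $W$ is simply connected and $\Ric_{g_0}=\lambda g_0$, then we can have $\Ric_{g'}=\lambda g'$. In this case $g'$ is arbitrarily close to $g_0$ in any given $C^m(W)$, instead of equal to it.
\end{proposition}

\begin{proof}
In the first case, let $g'$ be the metric $g_1$ of Lemma \ref{lem:short}.

In the Einstein case, choose an open interval $I'\Subset I$ that contains the sectional curvatures of $g_0$ on $W$. Apply Lemma \ref{lem:short} with the curvature condition
\[
\cC=\{\text{sectional curvatures in }I',\ \ |\Ric-\lambda g|<\sigma\}.
\]
The constant in Proposition \ref{prop:ein}(a) depends only on $d$. So, for small $\sigma>0$, the metric $g_2$ has sectional curvatures in $I$ on $W\cup S$. It gives paths in $\partial W\cup S$ the same length as $g_1$. Let $g'$ be a sufficiently close approximation from Proposition \ref{prop:ein}(b).

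In both cases, $g'$ has the required curvature properties on a neighborhood of $W\cup S$. Also, any two points of $\partial W$ are joined in $\partial W\cup S$ by a path of length at most $11\eps/12$. Put
\[
W'=W\cup\{1\le|y|\le\varphi(y/|y|)\}.
\]
Here $\varphi:\Sph^{d-1}\to(1,2]$ is smooth, equals $2$ on $\{w=0\}$, and is less than $1+\delta$ on $\{|w|\ge\delta\}$. Then $W'$ is $W$ with a collar attached, and it contains $S$. This gives (a).

As $\delta\downarrow0$, the set $W'\setminus\inte W$ shrinks to the null set $\partial W\cup S$. This gives (c) and the curvature properties. Finally, $\partial W\cup S$ is covered by finitely many small balls, of radius less than $\eps/2$, with centers outside $W\cup S$. For small $\delta$ these balls cover $W'\setminus\inte W$, and their centers lie outside $W'$. A path to such a center crosses $\partial W'$, which gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

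\noindent\textbf{Step 1: the metric.} Start with $(W_0,g^{(0)})=(W,\tilde g)$. Obtain $(W_{k+1},g^{(k+1)})$ from $(W_k,g^{(k)})$ by Proposition \ref{prop:step}, with a parameter $\eps_k$. We require $\eps_0<\min(\eps,1)/4$ and $\eps_{k+1}\le\eps_k/2$. Step 3 imposes one more upper bound on $\eps_k$, depending only on $(W_k,g^{(k)})$ and $I$.

The union $M=\bigcup_kW_k$ is $W$ with an infinite collar attached. We identify $D$ with the unit ball centered at $x$, and $M$ with $N\setminus\{x\}$, so that $N\setminus W_k$ is the open ball of radius $2^{-k}$.

In the first case of the theorem, the metrics $g^{(k)}$ fit together to form a smooth metric $g$ on $M$. In the Einstein case, we take $g^{(k+1)}-g^{(k)}$ very small in $C^{k+m+2}(W_k)$. The metrics then converge smoothly on compact sets to an Einstein metric $g$. At each stage only finitely many open conditions on compact sets have been imposed. We choose the later perturbations so small that $g$ satisfies all of them. These conditions are the curvature bounds, properties (a)--(c), the closeness to $\tilde g$, and the closeness to $g^{(k)}$ required in Step 3. This proves (i).

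\smallskip\noindent\textbf{Step 2: the completion.} Let $y\in M\setminus\inte W_k$. By (b), there is a path from $y$, of total length less than $\sum_{j\ge k}\eps_j\le2\eps_k$, that meets $\partial W_j$ for every large $j$. It converges to a point of $\widetilde M\setminus M$. By (a), the diameter of $\partial W_j$ tends to zero. So this point is the same for all $y$ and $k$, and we call it $x$. We have
\begin{equation}\label{eq:small}
\rho<2\eps_k\quad\text{on }M\setminus\inte W_k .
\end{equation}
A Cauchy sequence with no limit in $M$ eventually leaves each $W_k$, so it converges to $x$. Also, $\rho$ has a positive minimum on each $W_k$. Thus $\widetilde M$ is the one-point compactification of $M$, which is $N$. The diameter of $D$ is at most $4\eps_0$, and by (c) its volume is at most $2\eps_0$. This proves (ii).

\smallskip\noindent\textbf{Step 3: the metric balls.} Once $(W_k,g^{(k)})$ is known, let $b$ be the $g^{(k)}$-distance to $\partial W_k$ in $W_k$. Choose $r_k<2^{-k}$ so that $\{b<4r_k\}$ is a normal collar and $\{b<r_k/2\}$ has volume greater than $2r_k^2$. This is possible because that volume is asymptotic to a positive multiple of $r_k$.

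Every path from $W_k$ to $x$ crosses $\partial W_k$. By \eqref{eq:small},
\[
d_g(\cdot,\partial W_k)\le\rho\le d_g(\cdot,\partial W_k)+2\eps_k\quad\text{on }W_k .
\]
Hence $\rho$ is as close to $b$ as we wish, uniformly on $W_k$, if $\eps_k$ and $\|g-g^{(k)}\|_{C^2(W_k)}$ are small enough.

Lemma \ref{lem:ray} applies with arbitrarily large $R_0$ and with $\kappa\le\sup_{c\in I}|c|$. So $\rho^2$ is semiconcave on $\inte W_k$, with a constant that does not depend on the later stages. By (S), we can therefore arrange that $\rho$ is strictly increasing along the normal segments in $\{r_k/2\le b\le2r_k\}$. We can also arrange that $\rho<r_k$ on $(M\setminus W_k)\cup\{b\le r_k/2\}$, that $\rho>r_k$ on $\{b\ge2r_k\}$, and that $\vol_g\{b<r_k/2\}>r_k^2$.

Then $B(x,r_k)$ is the union of the ball $N\setminus W_k$ and the part of the collar below the graph of a positive continuous function on $\partial W_k$. It is homeomorphic to $\R^d$, and $V(r_k)>r_k^2$. Since $d\ge3$, this proves (iii) and (iv). \qed

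\begin{proof}[Proof of Corollary \ref{cor:main}]
For (a), Theorem \ref{thm:gromov} with $X=N\setminus\{x\}$ and $B=\emptyset$ provides $\tilde g$. For (b), identify a closed hemisphere $W\subset\Sph^d$ with a small ball in the space form of curvature $c$. In both cases apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}[\textbf{Smooth test functions}]\label{rem:smooth}
In the coordinates on $D$ chosen in Step 1, \eqref{eq:small} gives $\rho(y)\le|y|$. Let $f\in C^\infty(N)$ equal $|y|^2$ near $x$, and let $p$ be the uniform density. By Theorem \ref{thm:gap}, $L_tf(x)\le-c\,t^{1-d/2}$ for all small $t$. So the asymptotic formula of \citet{Pal} also fails without (H3).
\end{remark}

\section{Einstein metrics near a two-dimensional sheet}\label{sec:ein}

\subsection{Notation}

Throughout this section $d\ge4$. For a symmetric $2$-tensor $A$ and a $1$-form $\xi$, put
\[
E(g)=\Ric_g-\lambda g,\qquad\bar A=A-\tfrac12(\tr_gA)g,\qquad\beta_gA=-\dv_g\bar A,\qquad\cK_g\xi=\tfrac12\mathcal L_{\xi^\sharp}g .
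\]
The map $A\mapsto\bar A$ is invertible. We write $E'$ for the linearization of $E$, and omit the subscript for the background metric. We use the standard identities \citep{Besse}
\begin{equation}\label{eq:id}
\beta_gE(g)=0,\qquad\beta\cK=\tfrac12(\nabla^*\nabla-\Ric),\qquad E'+\cK\beta=\tfrac12\Delta_L-\lambda,\qquad E'\cK\xi=\tfrac12\mathcal L_{\xi^\sharp}E(g),
\end{equation}
where $\Delta_L$ is the Lichnerowicz Laplacian. At a metric with $E(g)=0$, the operator $h\mapsto\overline{E'h}$ is formally self-adjoint.

We work on $\Omega=\Omega_r$ with $1<r\le3$, and put $\Pi=\{w=0,\ 1\le|y|\le r\}$. Let $\cF$ be the class of smooth tensor fields on $\Omega$ that vanish near $W$ and vanish to infinite order along $\Pi$. Differentiating the first identity in \eqref{eq:id} gives
\begin{equation}\label{eq:linB}
\beta E'h=-\beta'(h)E(g),
\end{equation}
where $\beta'(h)$ is the derivative of $\beta_g$ in the direction $h$. In particular, if $E(g)\in\cF$, then $\beta E'h\in\cF$ for every smooth $h$.

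We first solve the Einstein equation to infinite order along $\Pi$. We then cut off the error near $\Pi$, and solve for a metric on the fixed domain $\Omega$ with the cut-off error as source. Cutting off destroys the Bianchi identity. Lemma \ref{lem:div} restores it without bringing the error back to $W\cup\Pi$.

\subsection{Formal solutions}

\begin{lemma}\label{lem:poly}
On Euclidean $\R^d=\R^2\times\R^{d-2}$, let $T$ be a symmetric tensor whose components are homogeneous polynomials of degree $j$ in $z\in\R^{d-2}$. If $\beta T=0$, then $T=\Ric'(h)$ for a tensor $h$ of the same kind, of degree $j+2$, depending linearly on $T$.
\end{lemma}

\begin{proof}
Let $Z_j$ be the space of divergence-free tensors of this kind and of degree $j$. It suffices to show that $\Delta:Z_{j+2}\to Z_j$ is onto. Indeed, we can then take $\bar h\in Z_{j+2}$ with $-\frac12\Delta\bar h=\bar T$ and use \eqref{eq:id}.

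We use the Fischer inner product, in which $\partial/\partial z_i$ is adjoint to multiplication by $z_i$. Then $Z_j^\perp$ consists of the symmetric products $z\odot X$, where $X$ is an $\R^d$-valued polynomial.

Suppose that $A$ has degree $j$ and is orthogonal to $\Delta Z_{j+2}$. Then $|z|^2A=z\odot X$ for some $X$. A symmetric product of nonzero complex vectors is nonzero. So $X$ vanishes on the complex cone $\sum z_i^2=0$. Since $d-2\ge2$, the polynomial $\sum z_i^2$ is square-free, and hence it divides $X$. Thus $A\in Z_j^\perp$, which proves surjectivity.
\end{proof}

\begin{lemma}\label{lem:formal}
\emph{(a)} If $E(g_1)=0$ near $W$, there is a metric $g_2$ as in Proposition \ref{prop:ein}(a) with $E(g_2)\in\cF$.

\emph{(b)} Suppose that $E(g)\in\cF$, that $T$ is smooth and vanishes near $W$, and that $\beta T\in\cF$. Then $E'h-T\in\cF$ for some smooth $h$.
\end{lemma}

\begin{proof}
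Use Fermi coordinates $z\in\R^{d-2}$ normal to $\Pi$, and a frame that is orthonormal and adapted along $\Pi$.

For (a), suppose that the current metric has $E=T_j+O(|z|^{j+1})$. Here $T_j$ is homogeneous of degree $j$ in $z$, with coefficients that are smooth on $\Pi$. The terms of degree $j-1$ in the Bianchi identity say that $T_j$ satisfies the hypothesis of Lemma \ref{lem:poly} at each point of $\Pi$. Add to the metric the tensor $h_{j+2}$ which that lemma assigns to $-T_j$.

Modulo $O(|z|^{j+1})$, only the terms with two $z$-derivatives of $h_{j+2}$ contribute to the change of $E$. So the new metric has $E=O(|z|^{j+1})$. All the $h_{j+2}$ vanish on one neighborhood of $W$. Borel's lemma, with a cutoff close to $\Pi$, gives $g_2$. Only $h_2$ affects the curvature on $\Pi$. It is a fixed linear function of $T_0=E(g_1)|_\Pi$, which gives the estimate.

For (b), apply the same induction to the remainder $E'h-T$. By \eqref{eq:linB}, $\beta$ maps this remainder into $\cF$.
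\end{proof}

\subsection{The divergence equation with control of the support}

Let $\mathcal X^{m,n}$ be the Banach space of $C^m$ tensor fields on $\{|y|\le r,\ w\ne0\}\subset\R^d$ that vanish for $|y|\le1$ and have finite norm
\[
\|A\|_{m,n}=\max_{j\le m}\ \sup\,|w|^{j-n}|\partial^jA| .
\]
For $n>m$, extension by zero embeds $\mathcal X^{m,n}$ in $C^m(\Omega)$.

\begin{lemma}\label{lem:div}
Fix a smooth metric on $\Omega$ and $m\ge1$, and let $n$ be large. For all $g$ that are $C^{m+1}$-close to this metric, there is a bounded operator $Q_g$, from $1$-forms to symmetric tensors of class $\mathcal X^{m,n}$, with the following properties.
\begin{enumerate}
\item[(a)] $\beta_gQ_gJ=J$, and $Q_g$ depends smoothly on $g\in C^{m+1}$.
\item[(b)] If $J$ vanishes on $\{|y|\le r'\}\cup\{|w|\le\delta\}$, where $r'\ge1$, then so does $Q_gJ$.
\item[(c)] If $g$ is smooth and $J\in\cF$, then $Q_gJ\in\cF$.
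\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis. For $a=(i,\pm)$ define
\[
X_a=\frac{(0,w)}{|w|}+y\pm\frac12e_i,\qquad\theta_a=\pm dy^i .
\]
Then $\sum_a\theta_a(Y)X_a=Y$ for every vector $Y$. Also $X_a(|w|)\ge\frac12$, and $X_a\cdot y>0$ for $|y|\ge1$.

Let $\Phi^a_t$ be the flow of $-|w|X_a$. It is defined for all $t\ge0$. It maps each set $\{|y|\le r'\}$, $r'\ge1$, into itself, and $|w|\circ\Phi_t^a\le e^{-t/2}|w|$.

The metric $|w|^{-2}|dy|^2$ is that of $\mathbb H^3\times\Sph^{d-3}$. In this metric, $|w|X_a$ and each of its covariant derivatives are bounded on $\{|y|\le3\}$. Hence the derivatives of $\Phi_t^a$ up to order $m$, measured in this metric, are bounded by $Ce^{Ct}$. For functions $\varphi$ this gives
\[
\|\varphi\circ\Phi^a_t\|_{m,n}\le Ce^{(C-n/2)t}\|\varphi\|_{m,n},
\]
with $C$ independent of $n$. So the operator $I_a\varphi=\int_0^\infty\varphi\circ\Phi_t^a\,dt$ has norm $O(1/n)$ on $\mathcal X^{m,n}$. It satisfies $|w|X_a(I_a\varphi)=\varphi$.

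We look for a contravariant tensor $B=\sum_au_aX_a\otimes X_a$ with $\dv_gB=J^\sharp$. Writing $Y_a=\dv_g(X_a\otimes X_a)$, we have
\[
\dv_gB=\sum_aX_a(u_a)X_a+\sum_au_aY_a .
\]
It therefore suffices to solve
\[
u_a=I_a\Bigl(|w|\,\theta_a\Bigl(J^\sharp-\sum_bu_bY_b\Bigr)\Bigr).
\]
Multiplication by $|w|Y_b$ is bounded on $\mathcal X^{m,n}$ uniformly in $n$, and depends smoothly on $g\in C^{m+1}$. For large $n$ the system is thus solved by a Neumann series. Define $Q_gJ$ by $\overline{Q_gJ}=-B^\flat$. This gives (a).

The flows preserve the set in (b), so every term of the series vanishes on it. The series does not depend on $m$ or $n$. Under the assumptions of (c), it converges in $\mathcal X^{m,n}$ for every $m$ and all large $n$. Together with (b), this proves (c).
\end{proof}

\subsection{The linearized equation}

We use the Bianchi gauge of \citet{Biq}. As in \citet{And08}, the gauge is imposed through a boundary condition.

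Fix a smooth metric on $\Omega_3$. Call $r$ \emph{admissible} if $\beta\cK$ has trivial Dirichlet kernel on $\Omega_r$. By unique continuation, the Dirichlet eigenvalues of this self-adjoint operator are strictly decreasing in $r$. So all but countably many $r$ are admissible.

Fix $m\ge1$ and $0<\alpha<1$, and consider
\[
\cA h=\bigl(E'h+\cK\beta h,\ \beta h|_{\partial\Omega}\bigr),\qquad\cA:C^{m+2,\alpha}(\Omega)\to C^{m,\alpha}(\Omega)\times C^{m+1,\alpha}(\partial\Omega).
\]
If we also prescribe the tangential part of $\bar h$ on $\partial\Omega$, we obtain an elliptic boundary value problem. To check this, take a decaying solution $\bar h=He^{i\zeta\cdot s-|\zeta|s_d}$ of the model problem on the half-space $\{s_d>0\}$. The tangential condition gives $H_{ab}=0$ for $a,b<d$. The condition $\dv\bar h=0$ then gives $H_{ad}=0$, and finally $H_{dd}=0$.

Consequently, the range of $\cA$ is the annihilator of a finite-dimensional space of smooth pairs. Smooth elements of the range have smooth preimages.

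\begin{lemma}\label{lem:linW}
Suppose that $W$ is simply connected and $E(g)=0$ near $W$. If $T$ is smooth and $\beta T=0$, then there is a smooth $h$ with $E'h=T$ near $W$.
\end{lemma}

\begin{proof}
Choose admissible radii $1<r_1<r_2$ with $E(g)=0$ on $\Omega_{r_2}$. We show that $(T,0)$ lies in the range of $\cA$ on $\Omega_{r_1}$. This suffices. Indeed, if $\cA h=(T,0)$, then \eqref{eq:linB} gives $\beta\cK(\beta h)=0$. So $\beta h=0$ and $E'h=T$.

Let $(\bar v,b)$ be a smooth pair that annihilates the range:
\[
\int_{\Omega_{r_1}}\langle\bar v,E'h+\cK\beta h\rangle+\int_{\partial\Omega_{r_1}}\langle b,\beta h\rangle=0\quad\text{for all }h .
\]
Given $h$, solve $\beta\cK\xi=\beta h$ and insert $h-\cK\xi$ in place of $h$. Since $E'\cK\xi=0$, we get $\int\langle\bar v,E'h\rangle=0$ for all $h$. Extend $v$ by zero to $\Omega_{r_2}$. By self-adjointness, $E'v=0$ in distributions on $\inte\Omega_{r_2}$.

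Solve $\beta\cK\xi=\beta v$ with $\xi\in H^1_0(\Omega_{r_2})$, and put $v_1=v-\cK\xi$. Then $(\frac12\Delta_L-\lambda)v_1=0$. Einstein metrics are real analytic in harmonic coordinates \citep{DK}, so $v_1$ is analytic in $\inte\Omega_{r_2}$. On the shell $\{r_1<|y|<r_2\}$ we have $v_1=\cK(-\xi)$.

We extend this solution of $\cK\zeta=v_1$ by the argument of \citet{Nom}. If $\cK\zeta=v_1$ and $A$ is the skew part of $\nabla\zeta$, then
\[
\nabla\zeta=v_1+A,\qquad\nabla A=\Rm*\zeta+\ell(\nabla v_1),
\]
where $\Rm*\zeta$ and $\ell(\nabla v_1)$ are universal linear expressions. So solutions correspond to parallel sections $(\zeta,A,1)$ of an analytic connection on $T^*\oplus\Lambda^2T^*\oplus\R$.

A local parallel section of an analytic connection continues along every path. Indeed, radial parallel transport in a coordinate ball produces an analytic section. Its covariant derivative vanishes near the center, and hence on the whole ball.

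Since $\Omega_{r_2}$ is simply connected and the shell is connected, we obtain $\zeta$ on $\inte\Omega_{r_2}$ with $\cK\zeta=v_1$ and $\zeta=-\xi$ on the shell. Thus $v=\cK(\xi+\zeta)$, where $\xi+\zeta$ has compact support in $\inte\Omega_{r_2}$. Therefore
\[
\int\langle\bar v,T\rangle=\int\langle\cK(\xi+\zeta),\bar T\rangle=\int\langle\xi+\zeta,\beta T\rangle=0 .
\]
So $(T,0)$ lies in the range.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ein}}

Part (a) is Lemma \ref{lem:formal}(a). For part (b), take $g_2$ as the background metric and put $T_0=E(g_2)\in\cF$. Fix an admissible $r\in(2,3)$ and let $\Omega=\Omega_r$.

\smallskip\noindent\textbf{Step 1: the nonlinear map.} Let $h$ be small in $C^{m+2,\alpha}(\Omega)$ and put $g=g_2+h$. Apply Lemma \ref{lem:div} with $m+1$ in place of $m$. For $A\in\cF$ set
\[
P_gA=A-Q_g\beta_gA\in C^{m+1}(\Omega),\qquad\text{so that}\quad\beta_gP_gA=0 .
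\]
Let $\cF_0$ be the space of symmetric tensors $\sigma\in\cF$ with $\beta\sigma=0$. For $\sigma\in\cF_0$ define
\[
F_0(h,\sigma)=\bigl(E(g)+\cK_g\beta h-P_g(T_0+\sigma),\ \ \beta h|_{\partial\Omega}\bigr).
\]
Then $F_0(0,0)=0$. By \eqref{eq:linB}, the derivative of $F_0$ at the origin is
\[
\Lambda(h,\sigma)=\cA h-(Gh+\sigma,0),\qquad Gh=-Q\bigl(\beta'(h)T_0\bigr)=Q\beta E'h .
\]
The operator $G$ is bounded into $C^{m+1}$, and hence compact into $C^{m,\alpha}$. It maps smooth tensors into $\cF$.

\smallskip\noindent\textbf{Step 2: $\Lambda$ is surjective.} Let $(T,b)$ be a smooth pair. Solve $\beta\cK\xi=\beta T$ with $\xi|_{\partial\Omega}=b$, and put $T_1=T-\cK\xi$. Then $\beta T_1=0$.

Lemma \ref{lem:linW} gives a smooth $h_0$ on $\Omega$ such that $T_1-E'h_0$ vanishes near $W$. By \eqref{eq:linB}, Lemma \ref{lem:formal}(b) applies to this difference. So there is a smooth $h$ with $E'h-T_1\in\cF$. By the last identity in \eqref{eq:id}, this remains true if we add a tensor $\cK\zeta$ to $h$. We choose $\zeta$ so that $\beta h=\xi$.

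Put $\sigma=E'h-Gh-T_1$. Then $\sigma\in\cF$, $\beta\sigma=0$, and $\Lambda(h,\sigma)=(T,b)$. So the range of $\Lambda$ contains all smooth pairs.

Since $G$ is compact, $\Lambda(\cdot,0)$ has closed range of finite codimension. Therefore the range of $\Lambda$ is closed. Each pair $(Gh,0)$ is a limit of smooth pairs, because $Gh\in C^{m+1}$. So the range of $\Lambda$ contains that of $\cA$. The latter has a complement spanned by smooth pairs, and hence $\Lambda$ is onto. It remains onto when $\sigma$ is restricted to a suitable finite-dimensional subspace $\cF_1\subset\cF_0$.

\smallskip\noindent\textbf{Step 3: cutting off the error.} Let $\chi_\delta=\chi(|w|/\delta)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Define $F_\delta$ in the same way as $F_0$, with $T_0+\sigma$ replaced by $(1-\chi_\delta)(T_0+\sigma)$.

For $A\in\cF$ we have $\chi_\delta A\to0$ in every weighted space $\mathcal X^{j,n}$ as $\delta\downarrow0$. Hence $F_\delta\to F_0$ in $C^1$ on a neighborhood of the origin of $C^{m+2,\alpha}\times\cF_1$.

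We use the theorem of \citet{Graves} in the following form. Suppose that every $z$ has a $\Lambda$-preimage of norm at most $C\|z\|$. If $F-\Lambda$ is $(2C)^{-1}$-Lipschitz on the closed ball of radius $2C\|F(0)\|$, then $F$ has a zero in that ball. This gives zeros $(h_\delta,\sigma_\delta)$ of $F_\delta$ that tend to the origin.

Put $g=g_2+h_\delta$ and $\xi=\beta h_\delta$. Applying $\beta_g$ to the equation gives $\beta_g\cK_g\xi=0$, and $\xi=0$ on $\partial\Omega$. For small $\delta$ the operator $\beta_g\cK_g$ still has trivial Dirichlet kernel, so $\xi=0$. Therefore
\[
E(g)=P_g\bigl((1-\chi_\delta)(T_0+\sigma_\delta)\bigr).
\]
By Lemma \ref{lem:div}(b), the right side vanishes on a neighborhood of $W\cup S$. There $h_\delta$ solves the elliptic system $E(g_2+h)+\cK_{g_2+h}\beta h=0$, which has smooth coefficients. So $g$ is smooth and Einstein on that neighborhood. \qed

\end{document}
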